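# A square-root law for spectral clustering on level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering on an estimated level set, as introduced by Pelletier and Pudlo, recovers the connected components of the level set when the scale $h$ of the similarity function is smaller than their distance $d_{min}$. In that range the similarity graph is already disconnected, and eigenvectors are not needed. We study the first scale $h_{max}$ at which exact recovery fails, for two clusters about to merge at a saddle point of the density. We prove that $h_{max}$ is at least of order $\sqrt{d_{min}}$ in dimension $d\ge4$, and at least of order $\sqrt{d_{min}/\log(1/d_{min})}$ in dimension $3$. Both orders are attained, and the constants are identified. In the plane, $h_{max}$ is in general only of order $d_{min}$.

## 1 Introduction

Clustering seeks to split a sample into well separated groups. For a sample drawn from a density $f$ on $\mathbb R^d$, Hartigan (1975) made this goal precise by taking as clusters the connected components of
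$$\mathcal L(t)=\{x\in\mathbb R^d: f(x)\ge t\}.$$
As $t$ decreases, the clusters grow, and they merge at saddle points of $f$.

Spectral clustering groups the data according to the leading eigenvectors of a normalized similarity matrix; see Ng et al. (2002). Its large sample limit was obtained by von Luxburg et al. (2008) for a fixed scale $h$, and by García Trillos and Slepčev (2018) for a vanishing one. Pelletier and Pudlo (2011) apply it to the observations that fall in an estimate of $\mathcal L(t)$. They prove that Hartigan's clusters are recovered if $h$ is less than the distance $d_{min}$ between them. Hofmeyr (2019) extends this to kernels of unbounded support, with $h\to0$ at a fixed level.

Pelletier and Pudlo add two remarks. For $h<d_{min}$, the same partition is obtained by listing the connected components of the neighborhood graph (Biau et al., 2007). And, by continuity, their algorithm remains consistent up to some unspecified $h_{max}>d_{min}$. The range between $d_{min}$ and $h_{max}$ is thus what the eigenvectors contribute. *How large is it?*

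The question matters most near a merge level, where $d_{min}$ tends to $0$. We show that there $h_{max}$ is at least of order
$$d_{min}\ \ (d=2),\qquad \sqrt{\frac{d_{min}}{\log(1/d_{min})}}\ \ (d=3),\qquad \sqrt{d_{min}}\ \ (d\ge4),$$
and that none of these orders can be improved. So for $d\ge3$, every extracted point of the level set is correctly classified at scales where some points give almost half of their edge weight to the wrong cluster.

The exact recovery results that we know of treat the edges between clusters as a small perturbation. The closest are those of Ling and Strohmer (2020) and Boedihardjo et al. (2021). They require the weight that any vertex sends out of its cluster to be smaller than the algebraic connectivity of the clusters. Here that connectivity is $O(h^2)$ times a typical degree, which restricts these criteria to $h\le(1+o(1))d_{min}$. Schiebinger et al. (2015) and García Trillos et al. (2021) allow more interaction, but control most of the points rather than all of them. The location of nodal sets has also been studied for the Neumann Laplacian on dumbbell domains (Maji and Saha, 2023; Beck et al., 2026). In our problem the domain is disconnected, the neck is created by the kernel, and the cut must be located with a precision much finer than the size of the neck.

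Section 2 gives the setting and Section 3 the results. Section 4 contains the estimates common to all dimensions, and the three theorems are proved in Sections 5 to 7. The appendices deal with the geometry of the level sets, with diffusive limits, and with a planar Neumann function.

## 2 Spectral clustering near a merge level

### 2.1 Mathematical setting and assumptions

Let $X_1,X_2,\dots$ be independent with law $\mu$ and density $f$ on $\mathbb R^d$, $d\ge2$. Let $\mu^t$ be $\mu$ conditioned on $\mathcal L(t)$. We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, $x=(x_1,x')$ and $x^*=(-x_1,x')$.

> **Assumption 1.** *(i)* $f$ is of class $\mathcal C^2$, has a Lipschitz Hessian, and tends to $0$ at infinity. *(ii)* The origin is the only critical point of $f$ at the level $t_*>0$, and $f=t_*+q+O(|x|^3)$, where
> $$q(x)=a_1x_1^2-a_2x_2^2-\dots-a_dx_d^2,\qquad a_i>0.$$
> *(iii)* $\mathcal L(t_*)$ is connected and $\mathcal L(t_*)\setminus\{0\}$ is not.

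Up to a rigid motion, this describes the merging of two clusters at a nondegenerate saddle. The set $\mathcal L(t_*)$ consists of two compact parts $\mathcal C^*_\pm$ that meet only at the origin, near which $\pm x_1\ge0$ on $\mathcal C_\pm^*$. We always take $t>t_*$ close to $t_*$. The components of $\mathcal L(t)$ are then $\mathcal C_\pm=\mathcal C^*_\pm\cap\mathcal L(t)$, and their distance satisfies (Appendix A)
$$d_{min}\sim2\delta,\qquad \delta=\sqrt{(t-t_*)/a_1}.$$

> **Assumption 2.** The similarity function $k\ge0$ is of class $\mathcal C^2$, is a nonincreasing function of $|x|$, and $\{k>0\}=B_1$.

### 2.2 Algorithm

Let $\widehat f_n$ be any estimate with $\|\widehat f_n-f\|_\infty\to0$ almost surely. Extract the points $X_j$, $j\le n$, with $\widehat f_n(X_j)\ge t$. On these points form the matrix $k((X_j-X_i)/h)$, and normalize its rows to get a Markov matrix $\mathbf Q_{n,h}$. Embed the points in $\mathbb R^2$ by two independent eigenvectors for the two largest eigenvalues. Finally, split them into the two groups that minimize the $2$-means criterion.

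We call the algorithm *consistent at* $(t,h)$ if, almost surely for all large $n$, one group contains all the extracted points of $\mathcal C_+$ and the other contains all those of $\mathcal C_-$. Set
$$h_{max}(t)=\inf\{h>0:\text{ the algorithm is not consistent at }(t,h)\}.$$

### 2.3 Limit objects associated with the saddle

For $\tau\ge0$ let $\Gamma^\tau=\{q\ge a_1\tau^2\}$. Its halves $\Gamma^\tau_\pm=\Gamma^\tau\cap\{\pm x_1\ge0\}$ are convex, with tips $\pm\tau e_1$. Write $\Gamma=\Gamma^0$ for the double cone, and
$$k_0=\int_\Gamma k,\qquad \sigma=\tfrac12\int_{\mathbb R^d} k(\xi)\,\xi_1^2\,d\xi,\qquad [\psi]=\psi(x)-\psi(y).$$
In an integral over $(x,y)$, $k$ stands for $k(x-y)$.

For $d\ge3$ there are unique continuous functions $U$ and $G$ on $\Gamma$ such that
$$\int_\Gamma k(x-y)[U]\,dy=0,\qquad \int_\Gamma k(x-y)[G]\,dy=\frac{k(x)}{k_0},\tag{2.1}$$
with $U\to\pm1$ and $G\to0$ at infinity in $\Gamma_\pm$. The number
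$$\beta=-k_0^{-1}\int_\Gamma U\,\partial_1k$$
is positive. These facts are proved in Lemma 5.1.

If $f$ is of class $\mathcal C^3$, let $T$ be the cubic term of its Taylor expansion at $0$. Let $V$ be any vector field whose components are quadratic forms and such that $\nabla q\cdot V=-T$. For $d=3$, let $\Sigma=\Gamma_+\cap\mathbb S^2$ and
$$\Lambda=\frac{\mathcal I\,\Theta}{\sigma|\Sigma|^2},\qquad \mathcal I=\iint_{\Gamma_+\times\Gamma_-}k\,[U]>0,\qquad \Theta=\int_{\partial\Sigma}\frac{T}{|\nabla q|}.\tag{2.2}$$
For $d\ge4$, let
$$\Lambda=\Lambda(V)=\frac1{k_0}\int_\Gamma U\operatorname{div}(kV)-\frac12\iint_{\Gamma\times\Gamma}c_V\,[U]\,[G],\tag{2.3}$$
where
$$c_V(x,y)=\nabla k(x-y)\cdot[V]+k(x-y)\big(\operatorname{div}V(x)+\operatorname{div}V(y)\big).$$

For $d=2$, let $\alpha$ be the angle of $\Gamma_+$, and let $\langle\cdot\rangle_p$ denote the mean over $\mathcal C^*_\pm$ with weight $p$. By Lemma C.1, the problem
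$$\int_{\mathcal C^*_\pm}f^2\,\nabla H_\pm\cdot\nabla\psi=\langle\psi\rangle_{f^2}-\psi(0)\ \text{ for all smooth }\psi,\qquad\langle H_\pm\rangle_f=0,\tag{2.4}$$
has a unique solution of the form $H_\pm=(\alpha t_*^2)^{-1}\log|x|+Z_\pm$ with $Z_\pm\in W^{1,2}$, and $Z_\pm$ is continuous at $0$. Set $b_\pm=Z_\pm(0)$.

## 3 Main results

Assumptions 1 and 2 are in force throughout. Let $\omega(h)=h^2\log(1/h)$ if $d=3$, and $\omega(h)=h^2$ if $d\ge4$.

**Theorem 3.1 (Square-Root Law).** *Let $d\ge3$.*

1. *There are $C,h_0>0$ such that the algorithm is consistent at $(t,h)$ whenever $h\le h_0$, $0<t-t_*\le h_0$ and $d_{min}\ge C\omega(h)$.*
2. *If $f$ is of class $\mathcal C^3$, then, as $t\downarrow t_*$,*
$$\frac{h_{max}^2\log(1/d_{min})}{d_{min}}\to\frac{\beta}{|\Lambda|}\quad(d=3),\qquad\qquad\frac{h_{max}^2}{d_{min}}\to\frac{\beta}{2|\Lambda|}\quad(d\ge4),\tag{3.1}$$
*where the limit is $+\infty$ if $\Lambda=0$.*

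For $d=3$, formula (2.2) shows that the limit is finite for all $T$ outside a hyperplane. For example, take a bimodal mixture of two Gaussians with identity covariance and means $m_1e_1$, $m_2e_1$, the saddle being at $0$. Then $T$ is a nonzero multiple of $(m_1^2-m_2^2)x_1^3$, and the limit is finite exactly when the two weights differ.

**Theorem 3.2 (Sharpness).** *Let $d\ge4$ and let $f$ be of class $\mathcal C^3$.*

1. *There are densities satisfying Assumption 1, arbitrarily close to $f$ in the $\mathcal C^{2,1}$ norm, for which $h_{max}\asymp\sqrt{d_{min}}$.*
2. *Let $k$ be log-concave and fix $a_2,\dots,a_d$. If $a_1$ is small enough, the limit in (3.1) is finite for all $T$ outside a hyperplane.*

**Theorem 3.3 (The Plane).** *Let $d=2$. If $b_+\ne b_-$, there is a constant $C$ such that $d_{min}\le h_{max}\le Cd_{min}$ for $t$ close to $t_*$. If $b_+=b_-$, an arbitrarily small smooth multiplicative perturbation of $f$ makes them differ.*

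Fix a small scale $h$ and let the level vary. The components of the neighborhood graph confuse the two clusters on an interval of levels whose length is of order $h^2$. Theorem 3.1 confines the failure of spectral clustering to an interval of length $O(h^4)$ for $d\ge4$, and $O(h^4\log^2(1/h))$ for $d=3$.

The following informal picture guides the proofs. The second eigenfunction is the potential of a current flowing from one cluster to the other. To second order, a saddle has a mirror symmetry. The cut made by $2$-means therefore passes almost through the saddle, and can slip through a gap much narrower than $h$. It is displaced only by the difference between the resistances of the two sides. A shell at distance $r$ has resistance $r^{1-d}dr$ and relative asymmetry $r$, while the neck has resistance $h^{1-d}$ per unit length. The displacement is thus of order
$$h^{d-1}\int_h^1r^{2-d}\,dr,$$
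which is $h$, $h^2\log(1/h)$ or $h^2$ according to the dimension. A logarithm of similar origin appears in the narrow escape problem (Singer et al., 2008).

Two questions are left open. For $d\ge4$, we do not know whether the second statement of Theorem 3.2 holds for every kernel and every Hessian. Also, as in Pelletier and Pudlo (2011), $n$ tends to infinity at fixed $(t,h)$, and we do not quantify the sample size required.

## 4 Estimates on the second eigenfunction

### 4.1 Preliminaries

The limit of $\mathbf Q_{n,h}$ is the operator
$$Q_h\psi(x)=\frac1{K_h(x)}\int k\Big(\frac{y-x}h\Big)\psi(y)\,\mu^t(dy),\qquad K_h(x)=\int k\Big(\frac{y-x}h\Big)\mu^t(dy).$$
It is compact and self-adjoint on $L^2(K_h\mu^t)$. Let $1=\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ be its first min-max values.

**Lemma 4.1.** *Suppose that $\lambda_2>\lambda_3$, and that the span of the first two eigenfunctions contains a function $v$ with $\mu$-means $\pm1$ on $\mathcal C_\pm$.*

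1. *If the algorithm is consistent, then $\pm v\ge0$ on $\mathcal C_\pm$.*
2. *If $\pm v>0$ on $\mathcal C_\pm$, and $\{-1,1\}$ is the only optimal pair of $2$-means centers for the law of $v$ under $\mu^t$, then the algorithm is consistent.*

**Proof.** We follow Pelletier and Pudlo (2011). Since $\mu\{f=t\}=0$, the empirical law of the extracted points converges weakly to $\mu^t$, almost surely. These points eventually lie in any given neighborhood of $\mathcal L(t)$. Fix a compact neighborhood on which $K_h>0$. Weak convergence is uniform over bounded Lipschitz families, and $k$ is $\mathcal C^2$. So the empirical operator converges to $Q_h$ in norm on the Lipschitz functions of this neighborhood.

The spectral projectors associated with $\{\lambda_1,\lambda_2\}$ then converge (Kato, 1995, IV.§3.5). Hence the two leading eigenvectors span the same plane as the constant vector and $(v_n(X_j))_j$, where $v_n\to v$ uniformly. The embedded points lie on a line, and the algorithm amounts to $2$-means on the numbers $v_n(X_j)$.

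If the algorithm is consistent, the two centers tend to $\pm1$. Each point is assigned to a nearest center, and the sample is dense in $\mathcal L(t)$, which gives statement 1.

The $2$-means criteria converge locally uniformly. So under the hypotheses of statement 2, the centers tend to $\pm1$, as in Pollard (1981). Since $|v|$ is bounded below on $\mathcal L(t)$, consistency follows. $\square$

For $h\le d_{min}$, the lemma applies with $v=\pm1$. Thus $h_{max}\ge d_{min}$.

By Lemma A.1, there are $r_0>0$ and a $\mathcal C^1$ diffeomorphism $\Phi$ of $\mathbb R^d$ fixing $0$ such that
$$f\circ\Phi=t_*+q\ \text{ on }B_{r_0},\qquad\|D\Phi(x)-\mathrm{Id}\|\le C|x|,\qquad\sup\|D\Phi-\mathrm{Id}\|<\tfrac14.\tag{4.1}$$
Any such chart may be used below. Put $\tau=\delta/h$ and $R=r_0/h$. From now on $h$ is small and $0<\tau\le1$. The constants implied by $\lesssim$ and $\asymp$ depend only on $f$, $k$ and $\Phi$. We fix a smooth radial function $\chi$ with $\mathbf 1_{B_1}\le\chi\le\mathbf 1_{B_2}$.

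We pull everything back by $x\mapsto\Phi(hx)$. The level set becomes $\Omega=\Omega_+\cup\Omega_-$, and $\Omega_\pm$ coincides with $\Gamma^\tau_\pm$ in $B_R$. Set
$$\Phi_h(x)=\frac{\Phi(hx)}h=x+hV_h(x),\qquad J(x)=\frac{f(\Phi(hx))}{t_*}\det D\Phi(hx),$$
$$c(x,y)=k\big(\Phi_h(x)-\Phi_h(y)\big)J(x)J(y).$$
By (4.1),
$$|c(x,y)-k(x-y)|\lesssim h(1+|x|)\,\mathbf 1\{|x-y|\le2\}.\tag{4.2}$$

A *network of size $N$* is one of the following:

- the set $\mathcal X=\Omega$ with conductance $c$, in which case $N=R$;
- the set $\mathcal X=\Gamma^\tau\cap B_N$ with conductance $k(x-y)$, where $N\le R$ is large.

In either case, writing $c$ for the conductance, define
$$m(x)=\int_{\mathcal X}c(x,y)\,dy,\quad P\psi(x)=\frac1{m(x)}\int_{\mathcal X}c(x,y)\psi(y)\,dy,\quad\mathcal E(\phi,\psi)=\frac12\iint_{\mathcal X^2}c\,[\phi][\psi],$$
and $\mathcal E(\psi)=\mathcal E(\psi,\psi)$. On $\Omega$, the operator $P$ is $Q_h$. We have $m\asymp1$, and $c\asymp1$ for $|x-y|\le1/2$. The pairs in $\mathcal X_+\times\mathcal X_-$ with $|x-y|\le4$ lie in a fixed ball. The equation $w=Pw+\rho/m$ is equivalent to $\mathcal E(w,\psi)=\int\rho\psi$ for all $\psi$.

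A *piece of size $r$* is a set $D=\mathcal X_\pm\cap B_r$ with $4\le r\le N$, or $D=\mathcal X_\pm$ with $r=N$. Let
$$E_D(\psi)=\iint_{D^2,\ |x-y|\le1/2}[\psi]^2.$$
Take $p=6$ if $d=2$, and $p=2d/(d-2)$ otherwise. By Lemma A.2, each $\psi$ has a smoothing $\widetilde\psi$, obtained by averaging over $D\cap B(x,1/2)$, and the following inequalities hold, with norms taken on $D$:
$$\|\psi-\widetilde\psi\|_2\lesssim E_D(\psi)^{1/2},\qquad\inf_b\|\widetilde\psi-b\|_p\lesssim r^{1+d/p-d/2}E_D(\psi)^{1/2},\tag{4.3}$$
$$\inf_b\|\psi-b\|_2^2\lesssim r^2E_D(\psi),\tag{4.4}$$
$$\|\psi\|^2_{L^2(D\cap B(x,2))}\lesssim E_D(\psi)+r^{-2}\|\psi\|_2^2\qquad(d\ge3).\tag{4.5}$$

### 4.2 Decay away from the saddle

Let $\nu=\min(d-2,3/2)$. Let $S_r(w)$ be the integral of $[w]^2$ over the pairs of $\mathcal X^2$ with $r\le|x|<2r$ and $|x-y|\le2$. The next proof adapts the truncation method used for Green functions by Grüter and Widman (1982).

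**Lemma 4.2.** *On a network of size $N$, let $w=Pw+\rho/m$, where $|\rho|\lesssim\mathbf 1_{B_1}+\rho_1$ and $\|\rho_1\|_2+\|\rho_1\|_\infty\lesssim N^{-d/2}$. Assume that $\tau\le1/16$ or that $\|w\|_\infty\lesssim1$. Let $w_\pm$ be the means of $w$ on $\mathcal X_\pm$ for a weight of order one. Then:*

1. *$|[w]|\lesssim1$ for $|x-y|\le2$.*
2. *On a piece $D\subset\mathcal X_\pm$ of size $r$, $\|w-b\|_{L^2(D)}^2\lesssim r^{2-\nu}$ for some constant $b$. One may take $b=w_\pm$ if $D=\mathcal X_\pm$ or if $d\ge3$.*
3. *$S_r(w)\lesssim r^{-\nu}$ for $1\le r\le N/8$.*
4. *If $d\ge3$, then $|w(x)-w_\pm|\lesssim(1+|x|)^{-\nu/2}$ on $\mathcal X_\pm$.*

**Proof.** Note that $\|\rho\|_1\lesssim1$.

*Statement 1.* We may assume $\tau\le1/16$. Testing the equation with $\mathbf 1\{w>s\}$ gives, for every $s$,
$$\iint_{w(x)>s\ge w(y)}c\,[w]\lesssim1.$$
Let $s_x$ be a median of $w$ on $A_x=\mathcal X\cap B(x,1/4)$. Restrict the integral to $A_x^2$, with $s=s_x$, and do the same for $-w$. This yields $\int_{A_x}|w-s_x|\lesssim1$. Hence $|s_x-s_y|\lesssim1$ for $|x-y|\le1/8$.

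Two points of $\mathcal X$ at distance at most $4$ are joined by boundedly many such steps, passing if necessary through the tips. Therefore $\int_{\mathcal X\cap B(x,4)}|w-s_x|\lesssim1$. The equation then gives $|w-s_x|\lesssim1$ at the points within distance $2$ of $x$.

*Statement 2.* Let $b$ be a median of $w$ on $D$, let $s>0$, and put $\psi=\min\{(w-b)_+,s\}$. Then
$$E_D(\psi)\lesssim\mathcal E(\psi)\le\mathcal E(w,\psi)\lesssim s.$$
By statement 1, $|\psi-\widetilde\psi|\lesssim\min(1,s)$. So $\|\psi-\widetilde\psi\|_p^p\lesssim s\min(1,s)^{p-2}\le s^{p/2}$. As $\psi$ vanishes on half of $D$, (4.3) gives $\|\psi\|_p\lesssim r^{1+d/p-d/2}\sqrt s$. Arguing likewise for $-w$, we obtain
$$\big|D\cap\{|w-b|\ge s\}\big|\lesssim\begin{cases}r^2s^{-3},&d=2,\\ s^{-d/(d-2)},&d\ge3.\end{cases}\tag{4.6}$$
For $d\ge3$, this bound and statement 1 force $|w-b|\lesssim1$ on $D$. Integrate (4.6) against $s\,ds$, using also $|D|\lesssim r^d$. The result is $O(r^2)$, $O(r)$ or $O(\log r)$, for $d=2$, $d=3$ or $d\ge4$.

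For $D=\mathcal X_\pm$, Jensen's inequality lets us replace $b$ by $w_\pm$. The constants $b$ of nested pieces of comparable size $r$ differ by $O(r^{1-(d+\nu)/2})$. For $d\ge3$ the exponent is negative, and summing over dyadic sizes gives the last claim.

*Statement 3.* For bounded $r$, use statement 1. Otherwise use the identity
$$\mathcal E(\zeta z)=\int\rho\,\zeta^2z+\frac12\iint c\;z(x)z(y)\,[\zeta]^2,\qquad z=w-b.\tag{4.7}$$
Take $\zeta$ supported in $\mathcal X_\pm\cap(B_{4r}\setminus B_{r/4})$, equal to $1$ on $\mathcal X_\pm\cap(B_{3r}\setminus B_{r/2})$, with slope $O(1/r)$. By statement 2 on the piece of size $8r$, the right side is
$$O\big(N^{-d/2}r^{1-\nu/2}+r^{-\nu}\big)=O(r^{-\nu}).$$
This controls the pairs with $|x-y|\le1/2$. By convexity, a step of length at most $2$ splits into four such steps.

*Statement 4.* Apply (4.7) with $b=w_\pm$ and $\zeta=\mathbf 1_{\mathcal X_\pm}(1-\chi(\cdot/r))$, where $r\le N/8$ is large. As before, $\mathcal E(\zeta z)\lesssim r^{-\nu}$. By (4.5) on $\mathcal X_\pm$, the $L^2$ norm of $\zeta z$ on any ball of radius $2$ is $O(r^{-\nu/2})$. The equation gives $|z(x)|\lesssim r^{-\nu/2}$ for $|x|\ge3r$. Take $r=\min(|x|/3,N/8)$, and use statement 1 for bounded $x$. $\square$

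**Lemma 4.3.** *For small $h$, the standing hypotheses of Lemma 4.1 hold, and $h^d\|v\mp1\|^2_{L^2(\Omega_\pm)}\to0$ as $h\to0$. With $\gamma=1-\lambda_2$, the function $v$ differs by a constant from a function $u$ such that*
$$Pu=(1-\gamma)u,\qquad\int um=0,\qquad\|u\|_2\asymp h^{-d/2}.$$
*Put $w=v$ if $d\ge3$, and $w=h^2v/\gamma$ if $d=2$ and $\tau\le1/16$. Then Lemma 4.2 applies to $w$, with $\rho=\gamma um$ and $\rho=h^2um$ respectively. In both cases $\|\rho\|_2+\|\rho\|_\infty\lesssim h^{d/2}$.*

**Proof.** The test function equal to $\pm1$ on $\Omega_\pm$ gives $\gamma\lesssim h^d$. For $d=2$, the test function $\pm\log(2+|x|)$ gives $\gamma\lesssim h^2/\log(1/h)$. On the other hand, (4.4) on $\Omega_\pm$ gives $1-\lambda_3\gtrsim h^2$. So $\gamma=o(h^2)$ and $\lambda_2>\lambda_3$.

Let $u$ be a second eigenfunction with $\int um=0$, and let $u_\pm$ be its $J$-weighted means on $\Omega_\pm$. By (4.4), $\|u-u_\pm\|_{L^2(\Omega_\pm)}=o(\|u\|_2)$. Hence $u_+$ and $u_-$ have opposite signs, and both are of order $h^{d/2}\|u\|_2$. Normalize by $u_+-u_-=2$ and set $v=u-(u_++u_-)/2$.

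The relation $u=Pu/\lambda_2$ bounds $|u(x)|$ by a multiple of the $L^2$ norm of $u$ on $B(x,2)$. The bounds on $\rho$ follow. For $d\ge3$ we have $\mathcal E(u)\lesssim1$, so (4.4) and (4.5), applied to $u-u_\pm$, show that $u$ and $v$ are bounded. For $d=2$ and $\tau\le1/16$, the network is connected and $\gamma>0$. $\square$

### 4.3 A reflection identity

Let $\tau\le1/16$, and put
$$M(\psi)=\int_{\Gamma^\tau}k\psi\Big/\int_{\Gamma^\tau}k.$$
On the network $\mathcal X=\Gamma^\tau\cap B_N$, whose form we denote by $\mathcal E_0$, let $g$ be the solution with mean zero of
$$\mathcal E_0(g,\psi)=M(\psi)-\frac1{|\mathcal X|}\int_{\mathcal X}\psi\qquad\text{for all }\psi.$$
It exists and is unique because the network is connected. So $g(x^*)=g(x)$, and Lemma 4.2 applies to $g$ with $g_\pm=0$. With $w$ as in Lemma 4.3 and $\zeta=\chi(32\,\cdot/N)$, set
$$\mathcal A=\frac12\iint_{\mathcal X^2}(c-k)\,[w]\,[\zeta g].$$
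By (4.2) and Lemma 4.2, the region $|x|<1$ contributes $O(h)$ to $\mathcal A$, and
$$\text{the shell }r\le|x|<2r\text{ contributes }O(hr^{1-\nu}).\tag{4.8}$$

**Lemma 4.4.** *Let $b\in\mathbb R$ and $z(x)=\frac12(w(x)+w(x^*))-b$. With $S=S_{N/64}+S_{N/32}+S_{N/16}$,*
$$|M(w)-b+\mathcal A|\lesssim N^{-\nu/2}\Big(h^{d/2}N+N^{-1}\|z\|_{L^2(\mathcal X)}+S(z)^{1/2}\Big).$$

**Proof.** Testing the equation of $w$ with $\zeta g$ gives
$$\mathcal E_0(w,\zeta g)+\mathcal A=\int\rho\,\zeta g=O(h^{d/2}N^{1-\nu/2}).$$
Both $\mathcal E_0$ and $\zeta g$ are invariant under the reflection, so
$$\mathcal E_0(w,\zeta g)=\mathcal E_0(z,\zeta g)=\mathcal E_0(g,\zeta z)+\frac12\iint k\,[\zeta]\,\big(g(y)[z]-z(y)[g]\big).$$
The first term on the right equals $M(w)-b+O(N^{-d/2}\|z\|_2)$. The second is at most a constant times
$$N^{-1}\big(\|g\|_2S(z)^{1/2}+\|z\|_2S(g)^{1/2}\big).$$
Conclude by Lemma 4.2 and the inequality $d\ge2+\nu$. $\square$

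## 5 Proof of Theorem 3.1

In this section $d\ge3$ and $N=R$. The formula $u=Pu/\lambda_2$ extends $u$ and $v$ to the points within distance $1/4$ of $\Omega$. In particular, $v(0)$ is defined when $\tau\le1/16$.

### 5.1 A criterion for consistency

**Lemma 5.1.** *Let $h\to0$ and $\tau\to\tau_\infty$. Then $v$ converges in $\mathcal C^1_{loc}$, on a neighborhood of $\Gamma^{\tau_\infty}$, to a function $U$ with $\pm U>0$ on $\Gamma_\pm^{\tau_\infty}\setminus\{0\}$. If $\tau_\infty=0$, then $g\to G$ locally uniformly, $U$ and $G$ are the unique solutions of (2.1), and $\nabla U(0)=\beta e_1$ with $\beta>0$.*

**Proof.** The functions $v\circ\Phi_h^{-1}$ are bounded in $\mathcal C^2$, and $\Phi_h\to\mathrm{id}$ in $\mathcal C^1_{loc}$. Any subsequential limit $U$ satisfies $U=PU$, where $P$ now averages over $\Gamma^{\tau_\infty}$ with weight $k(x-y)$. By Lemma 4.2, $U\to\pm1$ at infinity.

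A continuous function $Z\le PZ$ that vanishes at infinity is nonpositive. Indeed, a positive maximum is impossible, as one sees at a maximizer with the largest $|x_1|$. So $U$ is unique, and therefore $U(x^*)=-U(x)$. The same compactness and uniqueness argument applies to $g$, which is bounded and, by its equation, locally equi-Lipschitz.

For the sign we use reflection, as in the integral form of the moving plane method (Chen et al., 2006). On $\Gamma_+^{\tau_\infty}$,
$$m(x)U(x)=\int_{\Gamma_+^{\tau_\infty}}\big(k(x-y)-k(x-y^*)\big)U(y)\,dy.$$
The kernel is nonnegative, with mass at most $m(x)$. Suppose that $U\le0$ at a nonzero point of $\Gamma^{\tau_\infty}_+$. Take a minimizer $x$ of $U$ on this set with the largest $x_1$, so that $x_1>0$. For $s$ slightly less than $1$, the kernel is positive near $x+se_1$, where $U>U(x)$. Since $U(x)\le0$, the right side then exceeds $m(x)U(x)$, a contradiction.

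If $\tau_\infty=0$, then $U(0)=0$ and $\nabla U(0)=-k_0^{-1}\int_\Gamma U\nabla k$. By symmetry, only the first component can be nonzero. It is positive because $U$ and $-\partial_1k$ have the sign of $x_1$, and $\partial_1k$ does not vanish identically on $\Gamma$. $\square$

**Proposition 5.2.** *Consider a sequence of pairs $(t,h)$ with $h\to0$ and $\tau\to\tau_\infty$.*

1. *If $\tau_\infty>0$, or if $\tau_\infty=0$ and $\limsup|v(0)|/\tau<\beta$, the algorithm is eventually consistent.*
2. *If $\tau_\infty=0$ and $\liminf|v(0)|/\tau>\beta$, it is eventually not consistent.*

**Proof.** By Lemma 5.1 and statement 4 of Lemma 4.2, $\pm v$ is eventually bounded below by a positive constant on $\Omega_\pm\setminus B_\varepsilon$, for each fixed $\varepsilon>0$. If $\tau_\infty>0$, this covers all of $\Omega_\pm$.

If $\tau_\infty=0$, fix a small $\eta>0$ and choose $\varepsilon$ so that eventually $|\nabla v-\beta e_1|\le\eta$ on $B_\varepsilon$. On $\Omega_\pm\cap B_\varepsilon$ we have $|x|\lesssim|x_1|$, whence
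$$v(x)=v(0)+(\beta+O(\eta))\,x_1.$$
Moreover $\pm x_1\ge\tau$ there, with equality at the tips. In case 2, one tip has the wrong sign, and Lemma 4.1 applies. In case 1, $\pm v>0$ on $\Omega_\pm$.

It remains to identify the optimal centers in case 1. The bounds above give
$$\mu^t\{|v|\le s\}\lesssim h^ds$$
for all $s$ below a fixed constant. By Lemma 4.3, any optimal centers tend to $\pm1$, so their midpoint $s$ tends to $0$. They are the means of $v$ on two cells that differ from $\Omega_\pm$ by a subset of $\{|v|\le|s|\}$. Hence they equal $\pm1+O(h^d|s|)$. Thus $|s|\lesssim h^d|s|$, so $s=0$ and the centers are exactly $\pm1$. $\square$

### 5.2 The value at the saddle

**Proposition 5.3.** *For $\tau\le1/16$ we have $h|v(0)|\lesssim\omega(h)$. Moreover, let $h\to0$ and $\tau\to0$.*

1. *If $d\ge4$ and $V_h\to V$ in $\mathcal C^1_{loc}$ along the sequence, then $v(0)/h\to\Lambda(V)$. Here $V$ need not be polynomial.*
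2. *If $d=3$ and $f$ is of class $\mathcal C^3$, then $v(0)/(h\log(1/h))\to\Lambda$.*

**Proof.** Apply Lemma 4.4 with $b=0$. The means $\pm1$ cancel in $z$, so Lemma 4.2 gives $M(v)=-\mathcal A+O(h^\nu)$. Also $v(0)=Pv(0)+O(h^d)$. Therefore
$$v(0)=\frac1{m(0)}\int_\Omega\big(c(0,y)-k(y)\big)\big(v(y)-M(v)\big)\,dy-\mathcal A+O(h^\nu).\tag{5.1}$$
The first term is $O(h)$. Summing (4.8) over dyadic shells proves the bound on $v(0)$.

*Statement 1.* Here $\nu=3/2$. The ratio $(c-k)/h$ tends to $c_V$ locally uniformly, and $c_V(0,\cdot)=\operatorname{div}(kV)$. By Lemma 5.1, $v\to U$, $g\to G$ and $M(v)\to0$. By (4.8), the region $|x|\ge r$ contributes $O(r^{-1/2})$ to $\mathcal A/h$. We may thus pass to the limit in (5.1). By Fatou's lemma, the same bounds show that (2.3) converges absolutely whenever $|DV|\lesssim1+|x|$.

*Statement 2.* The value $v(0)$ does not depend on the chart, so by Lemma A.1 we may assume that $V_\varepsilon\to V$ as $\varepsilon\to0$. There are about $\log_2(1/h)$ dyadic shells, each contributing $O(h)$ to $\mathcal A$. It is therefore enough to show that the shell of radius $r$ contributes $-h(\Lambda\log2+o(1))$ whenever $r\to\infty$ and $hr\to0$.

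Apply Lemma B.1 to $r(v(r\,\cdot)\mp1)$ and to $r\,g(r\,\cdot)$. Their limits along subsequences are harmonic in $\Gamma_\pm$, with Neumann boundary conditions. By Lemma 4.2, their squares have integral $O(L)$ over $B_L$ for every $L>0$. Separation of variables produces the modes $|x|^a$ and $|x|^{-1-a}$ with $a\ge0$, and the integral bound leaves only a multiple $B/|x|$ of the radial mode.

To find $B$, note that $\sigma\int_{\Gamma_+}\nabla(B/|x|)\cdot\nabla\chi=\sigma B|\Sigma|$. Testing the equation of $g$ with $\chi(\cdot/r)$ gives $2\sigma B|\Sigma|=1$. Testing that of $v$ with $\chi(\cdot/r)\mathbf 1_{\Omega_\pm}$ gives $\sigma B|\Sigma|\pm\mathcal I=0$, where $\mathcal I$ comes from the pairs that cross the gap. So the two limits are
$$\mp\frac{\mathcal I}{\sigma|\Sigma|\,|x|}\qquad\text{and}\qquad\frac1{2\sigma|\Sigma|\,|x|}.$$

Next, uniformly for $1\le|x|\le2$,
$$\frac{c(rx,rx+\xi)-k(\xi)}{hr}\to\nabla k(\xi)\cdot DV(x)\xi+2k(\xi)\operatorname{div}V(x).$$
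Let $e=x/|x|$. By an integration by parts, the integral of this limit against $\frac12(\xi\cdot e)^2d\xi$ is
$$\sigma\big(\operatorname{div}V-2e\cdot DV\,e\big)=\sigma|x|^4\operatorname{div}\big(V/|x|^4\big),$$
where we used $DV(x)x=2V(x)$. This function is odd in $x$, so the two cones contribute equally. By the strong convergence in Lemma B.1, the contribution of the shell, divided by $h$, tends to
$$-\frac{\mathcal I}{\sigma|\Sigma|^2}\int_{\Gamma_+\cap(B_2\setminus B_1)}\operatorname{div}\big(V/|x|^4\big).$$
The field $V/|x|^4$ is homogeneous of degree $-2$, so its fluxes through the two spherical caps cancel. On $\partial\Gamma_+$ the outer normal is $-\nabla q/|\nabla q|$, and the normal component of $V$ is $T/|\nabla q|$. The integral is therefore $\Theta\log2$. $\square$

### 5.3 End of the proof

Suppose that statement 1 of the theorem fails. Then there is a sequence of inconsistent pairs with $t\downarrow t_*$, $h\to0$ and $d_{min}/\omega(h)\to\infty$. Inconsistency implies $h>d_{min}$, so $\tau\le1$, and we may assume that $\tau$ converges. If the limit is $0$, then $|v(0)|/\tau\lesssim\omega(h)/d_{min}\to0$. Whatever the limit, Proposition 5.2 is contradicted.

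For statement 2, put $\kappa=2|\Lambda|/\beta$. When $h\to0$ and $\tau\to0$, Proposition 5.3 and Lemma A.1 give
$$\frac{|v(0)|}{\tau}=(\beta\kappa+o(1))\,\frac{\omega(h)}{d_{min}}.$$
If $\kappa'>\kappa$, the preceding argument gives consistency whenever $h$ and $t-t_*$ are small and $d_{min}\ge\kappa'\omega(h)$. If $0<\kappa'<\kappa$, Proposition 5.2 gives inconsistency at the small solution $h$ of $d_{min}=\kappa'\omega(h)$, for $t$ close to $t_*$. Inverting $\omega$ yields (3.1). $\square$

## 6 Proof of Theorem 3.2

### 6.1 Arbitrary kernels and Hessians

If $\Lambda(V)\ne0$, then $f$ itself will do. So assume $\Lambda(V)=0$.

For the constant field $e_1$, formula (2.3) gives $\Lambda(e_1)=-\beta\ne0$. As $L\to\infty$, $\Lambda(\chi(\cdot/L)e_1)\to\Lambda(e_1)$ by dominated convergence. Also $\Lambda(\chi(L\,\cdot)e_1)\to0$, because this field tends to $0$ in $W^{1,1}$. Hence there is a smooth field $Y$, compactly supported away from $0$, with $\Lambda(Y)\ne0$.

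For large $\varrho$, the terms of
$$W(x)=\sum_{j\in\mathbb Z}\varrho^{-2j}\,Y(\varrho^jx)$$
have disjoint supports, and $|D^iW|\le C_i|x|^{2-i}$ uniformly in $\varrho$. By dominated convergence, $\Lambda(W)\to\Lambda(Y)$ as $\varrho\to\infty$. Fix $\varrho$ with $\Lambda(W)\ne0$, and let $W_0$ be the sum over $j\ge0$.

For small $s>0$, let $f_s$ be the density proportional to $f\circ(\mathrm{id}-sW_0)$. Since $|\nabla f|\lesssim|x|$, the chain rule shows that $f_s\to f$ in $\mathcal C^{2,1}$. Assumption 1 holds for $f_s$, with $t_*$ and $q$ multiplied by a constant. The map $(\mathrm{id}-sW_0)^{-1}\circ\Phi$ is a chart for $f_s$, and for this chart $V_h\to V+sW$ along $h=\varrho^{-j}$.

Given $t$, take the smallest $h$ of this form with $h^2\ge2\beta\delta/|s\Lambda(W)|$. Then $h\asymp\sqrt\delta$, and Proposition 5.3 gives $\liminf|v(0)|/\tau\ge2\beta$. By Proposition 5.2, $h_{max}=O(\sqrt{d_{min}})$. The reverse bound is Theorem 3.1. $\square$

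### 6.2 Narrow saddles

Let $V(x)=(0,x_1x')$ and $a_1=\varepsilon^2$. We show that $\liminf_{\varepsilon\to0}\Lambda(V)>0$. This suffices: since $\nabla q\cdot V\not\equiv0$, the field of Section 2.3 can be chosen as a linear function of $T$ whose range contains $V$.

Rescaling $x'$ turns $\Gamma$ into the fixed cone with $a_1=1$, and $k$ into $k^\varepsilon(\xi)=k(\xi_1,\varepsilon\xi')\ge k(\xi)$. The field $V$ and the number $\Lambda(V)$ are unchanged. In what follows, constants do not depend on $\varepsilon$. Where $1+|x_1|\asymp r$, the degree $m(x)$ is of order
$$m_r=\min(r,1/\varepsilon)^{d-1}.$$

*Uniform bounds.* The maximum principle gives $|U|\le1$ and $G\ge0$. Test the equation of $G$ with $(G-s)_+$, $s>0$, and use (4.5) on pieces of size tending to infinity. This shows that $G$ is bounded in $L^2(\{|x_1|\le2\})$. The equation and the maximum principle then give $G\lesssim1$.

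Let $w$ be $G$ or $1-U$ on $\Gamma_+$. The function $\psi=\min\{(w-s/2)_+,s/2\}$ has compact support. Testing the equation shows that its energy on $\Gamma_+$ is $O(s)$.

Let $r\ge2$ and $D=\Gamma_+\cap\{x_1\ge r\}$. Two points of $D$ at distance at most $1/2$ have a set of common neighbors of measure $\gtrsim m_r$, with conductances of order one. Averaging the triangle inequality over this set gives $E_D(\psi)\lesssim s/m_r$. Applying (4.3) on the convex sets $D\cap B_N$, with $N\to\infty$, we get
$$|D\cap\{w\ge s\}|\lesssim(m_rs)^{-d/(d-2)}+(m_rs)^{-1}.$$
As $w$ is bounded and $d\ge4$, it follows that
$$m_r\int_{r\le x_1\le8r}w^2\lesssim\log r.\tag{6.1}$$

By (4.7), with a cutoff depending only on $x_1$, the energy of $w$ in a dyadic slab is $O(r^{-2}\log r)$. By bisecting steps, the same holds with $\mathbf 1\{k^\varepsilon>0\}$ in place of $k^\varepsilon$. Since $|c_V|\lesssim(1+|x_1|)\mathbf 1\{k^\varepsilon>0\}$, the tails of the double integral in (2.3) are small uniformly in $\varepsilon$.

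*The limit.* By their equations, $U$ and $G$ are uniformly Lipschitz, with $x'$-derivatives $O(\varepsilon)$. Along a subsequence they converge locally uniformly to functions $U_0(x_1)$ and $G_0(x_1)\ge0$. Then, with $k^0(\xi)=k(\xi_1e_1)$,
$$\frac{\Lambda(V)}{d-1}\to\frac{\int_\Gamma k^0\,x_1U_0}{\int_\Gamma k^0}-\frac12\iint_{\Gamma^2}k^0\,(x_1+y_1)\,[U_0][G_0].\tag{6.2}$$
The function $U_0$ is odd, and it tends to $\pm1$ by (6.1). It is fixed by the Markov operator $P_0$ on $\mathbb R$ whose kernel is proportional to $k((x_1-y_1)e_1)|y_1|^{d-1}$.

Since $k$ is log-concave, this kernel has a monotone likelihood ratio, so $P_0$ preserves nondecreasing functions. Let $U^\uparrow(x_1)=\sup_{y_1\le x_1}U_0(y_1)$. Then $P_0U^\uparrow$ is nondecreasing and dominates $U_0$, so it dominates $U^\uparrow$. The maximum principle, applied to $U^\uparrow-U_0$, shows that $U_0$ is nondecreasing.

The first term of (6.2) is positive. Otherwise $U_0$ would vanish on $(-1,1)$, and then everywhere by its equation.

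In the second term, replace $G_0$ by $\zeta G_0$, where $\zeta\ge0$ is a cutoff in $x_1$ at scale $r$. The error is $O(r^{-1}\log r)$. By symmetry and the identity $\int k^0[U_0]\,dy=0$, the modified term equals
$$\int_\Gamma\zeta(x)G_0(x)\int_\Gamma k^0(x-y)\,(x_1-y_1)\,[U_0]\,dy\,dx\ \ge0.$$
So every limit point of $\Lambda(V)$ is positive. $\square$

## 7 Proof of Theorem 3.3

Let $d=2$, $h\to0$ and $\tau\to0$, and let $w$ be as in Lemma 4.3. Its $J$-weighted means satisfy $w_++w_-=0$. Put $F_\pm=\int_{\mathcal C^*_\pm}f^2$. The relations $u_+-u_-=2$ and $\int um=0$ show that
$$u_\pm F_\pm\to\pm\frac{2F_+F_-}{F_++F_-}.$$

Apply Lemma B.1 with $r=1/h$. In the original coordinates, a limit $w_\infty$ of $w-w_\pm$ satisfies
$$\sigma\int_{\mathcal C^*_\pm}f^2\,\nabla w_\infty\cdot\nabla\psi=\Big(\int k\Big)(\lim u_\pm)\int_{\mathcal C^*_\pm}f^2\psi$$
for all $\psi$ vanishing near $0$. It has $f$-mean zero, and by Lemma 4.2 its energies on dyadic annuli are bounded. By Lemma C.1, $w_\infty=\pm AH_\pm$, with the same constant $A>0$ on both sides.

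Now use Lemma 4.4 with $b=A(b_+-b_-)/2$ and $N=\varepsilon/h$, where $\varepsilon$ is small and fixed. In the even part $z$, the means $w_\pm$ cancel, and in the limit so do the logarithms. By Lemmas B.1 and C.1, the right side in Lemma 4.4 has upper limit $O(\varepsilon^\eta)$ for some $\eta\in(0,1)$. By (4.8), $\mathcal A=O(\varepsilon)$. Since $\varepsilon$ is arbitrary, $M(w)\to b$.

At either tip, the transition law of $P$ is within $O(\tau+h)$, in total variation, of the law defining $M$. The oscillation of $w$ on $\Omega\cap B_2$ is bounded, and $\|\rho\|_\infty\lesssim h$. Hence
$$w(\tau e_1)\to b\qquad\text{and}\qquad w(-\tau e_1)\to b.$$
If $b\ne0$, the two tips eventually have the same sign, and the algorithm is not consistent by Lemma 4.1.

If $h_{max}/d_{min}$ were unbounded as $t\downarrow t_*$, we could choose $h<h_{max}$ with $h\to0$ and $\tau\to0$, a contradiction. This proves the first assertion. The second is Lemma C.2. $\square$

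## References

- Beck, T., Canzani, Y. and Marzuola, J. L. (2026). Eigenfunction asymptotics and nodal domain estimates for dumbbell domains. arXiv:2609.31856.
- Biau, G., Cadre, B. and Pelletier, B. (2007). A graph-based estimator of the number of clusters. *ESAIM Probab. Stat.* 11.
- Boedihardjo, M., Deng, S. and Strohmer, T. (2021). A performance guarantee for spectral clustering. *SIAM J. Math. Data Sci.* 3. arXiv:2007.05627.
- Bourgain, J., Brezis, H. and Mironescu, P. (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*. IOS Press.
- Chen, W., Li, C. and Ou, B. (2006). Classification of solutions for an integral equation. *Comm. Pure Appl. Math.* 59.
- García Trillos, N., Hoffmann, F. and Hosseini, B. (2021). Geometric structure of graph Laplacian embeddings. *J. Mach. Learn. Res.* 22.
- García Trillos, N. and Slepčev, D. (2018). A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* 45.
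- Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.
- Grüter, M. and Widman, K.-O. (1982). The Green function for uniformly elliptic equations. *Manuscripta Math.* 37.
- Hartigan, J. A. (1975). *Clustering Algorithms*. Wiley.
- Hofmeyr, D. P. (2019). Connecting spectral clustering to maximum margins and level sets. *J. Mach. Learn. Res.* 20. arXiv:1812.06397.
- Kato, T. (1995). *Perturbation Theory for Linear Operators*. Springer.
- Ling, S. and Strohmer, T. (2020). Certifying global optimality of graph cuts via semidefinite relaxation. *Found. Comput. Math.* 20. arXiv:1806.11429.
- Maji, S. and Saha, S. (2023). Eigenfunction localization and nodal geometry on dumbbell domains. arXiv:2309.11441.
- Ng, A., Jordan, M. and Weiss, Y. (2002). On spectral clustering: analysis and an algorithm. *Adv. Neural Inf. Process. Syst.* 14.
- Pelletier, B. and Pudlo, P. (2011). Operator norm convergence of spectral clustering on level sets. *J. Mach. Learn. Res.* 12. arXiv:1002.2313.
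- Pollard, D. (1981). Strong consistency of $k$-means clustering. *Ann. Statist.* 9.
- Schiebinger, G., Wainwright, M. J. and Yu, B. (2015). The geometry of kernelized spectral clustering. *Ann. Statist.* 43.
- Singer, A., Schuss, Z. and Holcman, D. (2008). Narrow escape and leakage of Brownian particles. *Phys. Rev. E* 78.
- von Luxburg, U., Belkin, M. and Bousquet, O. (2008). Consistency of spectral clustering. *Ann. Statist.* 36.

## A Geometry of level sets near a saddle

The first lemma is a form of the Morse lemma.

**Lemma A.1.** *There is a chart satisfying (4.1), and $d_{min}\sim2\delta$. If $f$ is of class $\mathcal C^3$ and $V$ is as in Section 2.3, the chart can be chosen so that $V_h\to V$ in $\mathcal C^1_{loc}$ as $h\to0$.*

**Proof.** Write $f=t_*+q+\phi$, so that $\phi=O(|x|^3)$ and $\nabla\phi=O(|x|^2)$. Let $\bar q(x)=\sum_ia_ix_i^2$ and, near $0$,
$$\theta=\frac{\phi}{\bar q+\sqrt{\bar q^2+q\phi}}.$$
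Then $\theta=O(|x|)$, $\nabla\theta=O(1)$, and
$$q(x-\theta x^*)=(1+\theta^2)q+2\theta\bar q=q+\phi.$$
Take for $\Phi$ the local inverse of $x\mapsto x-\theta(x)x^*$, and cut off $\Phi-\mathrm{id}$ outside a small ball.

If $f$ is $\mathcal C^3$, apply this construction to $f\circ(\mathrm{id}+V)$. That function has no cubic term, so its chart has differential $\mathrm{Id}+o(|x|)$. Compose with $\mathrm{id}+V$ before cutting off.

The two tips give $d_{min}\le2\delta+O(\delta^2)$. Conversely, a closest pair tends to $0$. Since $|x|\lesssim|x_1|$ on $\Gamma$, its coordinates in the chart are $O(\delta)$. Their first components differ by at least $2\delta$, so $d_{min}\ge2\delta-O(\delta^2)$. $\square$

**Lemma A.2.** *The sets $\mathcal C_\pm$ are connected. Let $D$ be $\Omega_\pm$, with $r=R$, or a convex subset of $B_r$, $r\ge4$, containing a ball of radius $\gtrsim r$. Then $|D\cap B(x,s)|\asymp s^d$ for $x\in D$ and $s\le r$. Points of $D$ at bounded distance are joined in $D$ by a path of bounded length. Moreover, (4.3)–(4.5) hold.*

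**Proof.** For convex $D$, the two geometric properties are clear. The inequality
$$\inf_b\|\psi-b\|_{p'}\lesssim r^{1+d/p'-d/2}\|\nabla\psi\|_2,\qquad p'\in\{2,p\},\tag{A.1}$$
follows from Lemma 7.16 of Gilbarg and Trudinger (2001) and the Hardy–Littlewood–Sobolev inequality.

Cover $\mathcal C^*_\pm$ by finitely many coordinate balls. Use $\Phi$ at the origin, a chart with $f$ as one coordinate at the other boundary points, and the identity inside. For $t$ near $t_*$, the trace of $\mathcal C_\pm$ in each chart is convex and contains a fixed ball. The interior of $\mathcal C^*_\pm$ is connected, so these traces are linked by overlaps of measure bounded below. Thus $\mathcal C_\pm$ is connected, and the preceding properties hold for it uniformly in $t$. They pass to $\Omega_\pm$ by the change of variables.

Let $\widetilde\psi(x)$ be the mean of $\psi$ over $D$ with weight $\chi(4(\cdot-x))$. By the Cauchy–Schwarz inequality,
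$$|\nabla\widetilde\psi(x)|^2+|\psi(x)-\widetilde\psi(x)|^2\lesssim\int_{D\cap B(x,1/2)}[\psi]^2\,dy.$$
Together with (A.1), this gives (4.3) and (4.4).

For $d\ge3$ we have $|D|^{1/p-1/2}\asymp1/r$. So (4.3) implies $\|\widetilde\psi\|_p\lesssim E_D(\psi)^{1/2}+r^{-1}\|\psi\|_2$, and (4.5) follows. $\square$

## B Diffusive limits

The compactness argument below is in the manner of Bourgain et al. (2001).

Let $h\to0$, $\tau\to0$ and $r\to\infty$, and let $w$ satisfy the hypotheses of Lemma 4.2 on a network of size $R$. We consider two cases:

- $d=3$ and $hr\to0$. Put $\mathcal D=\Gamma_\pm$ and $c_\infty(x,\xi)=k(\xi)$.
- $d=2$, $r=1/h$ and $\mathcal X=\Omega$. Put $\mathcal D=\Phi^{-1}(\mathcal C^*_\pm)$ and $c_\infty(x,\xi)=k(D\Phi(x)\xi)J(x/h)^2$, which does not depend on $h$.

In both cases, $c_r(x,\xi)=c(rx,rx+\xi)$ tends to $c_\infty$ locally uniformly. On $r^{-1}\mathcal X_\pm$ define
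$$\widehat w(x)=r^{d-2}\big(w(rx)-w_\pm\big),\qquad\partial\psi(x,\xi)=r\big(\psi(x+\xi/r)-\psi(x)\big).$$
Both are set to $0$ when a point involved lies outside $r^{-1}\mathcal X_\pm$.

**Lemma B.1.** *Suppose that $r^d\rho(r\,\cdot)\to\rho_\infty$ in $L^2$ outside every neighborhood of $0$. Along a subsequence, $\widehat w\to w_\infty$ in $L^2$ on bounded subsets of $\mathcal D$. The limit is locally in $W^{1,2}$ away from $0$, and*
$$\frac12\iint c_\infty\,(\xi\cdot\nabla w_\infty)(\xi\cdot\nabla\psi)\,dx\,d\xi=\int\rho_\infty\psi\tag{B.1}$$
*for all $\psi\in W^{1,2}(\mathcal D)$ with bounded support that vanish near $0$. Moreover, $\partial\widehat w\to\xi\cdot\nabla w_\infty$ strongly in $L^2((\mathcal D\cap A)\times B_2)$ for every closed annulus $A$ around $0$, with $A\subset B_{r_0}$ in the second case.*

**Proof.** By (4.7) and Lemma 4.2, $\sqrt{c_r}\,\partial\widehat w$ is bounded in $L^2$ on bounded sets away from $0$. The rescaled smoothings of Lemma A.2 are therefore bounded in $W^{1,2}$ on compact subsets of the interior of $\mathcal D$, and they are within $O(1/r)$ of $\widehat w$ in $L^2$ there. Rellich's theorem gives a limit $w_\infty$ on these subsets. By (4.6), $\widehat w^2$ is uniformly integrable on bounded sets, so the convergence holds up to the boundary and the origin.

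Testing against smooth functions supported in the interior identifies the weak limit of $\sqrt{c_r}\,\partial\widehat w$ as $\sqrt{c_\infty}\,\xi\cdot\nabla w_\infty$. For $\psi$ vanishing near $0$, the equation of $w$ reads
$$\frac12\iint c_r\,\partial\widehat w\,\partial\psi=\int r^d\rho(r\,\cdot)\,\psi.$$
Passing to the limit gives (B.1) for smooth $\psi$, and then for all $\psi$ by density.

Now take $\psi=\zeta\widehat w$, where $\zeta\ge0$ is a smooth cutoff vanishing near $0$. We have
$$\partial\psi=\zeta(x)\,\partial\widehat w+\widehat w(x+\xi/r)\,\partial\zeta,$$
and the last term converges strongly. Comparing with (B.1) for $\zeta w_\infty$, we obtain
$$\iint\zeta\,c_r\,(\partial\widehat w)^2\to\iint\zeta\,c_\infty\,(\xi\cdot\nabla w_\infty)^2.$$
Weak convergence and convergence of the norms give strong convergence for $|\xi|\le1/2$. Near $A$ the domain is convex, so a step with $|\xi|\le2$ is a sum of four such steps. $\square$

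## C The Neumann function in the plane

We work on one side and omit the index $\pm$.

**Lemma C.1.** *Problem (2.4) has a solution $H=(\alpha t_*^2)^{-1}\log|x|+Z$ with $Z\in W^{1,2}$. For some $\eta\in(0,1)$,*
$$|Z(x)-Z(0)|\lesssim|x|^\eta,\qquad\int_{\mathcal C^*\cap B_\varepsilon}|\nabla Z|^2\lesssim\varepsilon^{2\eta}.\tag{C.1}$$
*Any function with $f$-mean zero that satisfies the equation for all $\psi$ vanishing near $0$, and has bounded energies on dyadic annuli, is equal to $H$.*

**Proof.** Work in the chart $\Phi$, which changes $\log|x|$ by a Lipschitz function vanishing at $0$. Near $0$ the domain is then a sector of angle $\alpha$, and the coefficient matrix is $t_*^2\,\mathrm{Id}+O(|x|)$.

Subtracting a cut-off logarithm removes the point mass. It leaves a compatible Neumann problem with right side $\int(\mathbf F\cdot\nabla\psi+F_0\psi)$, where $\mathbf F$ and $F_0$ are bounded. The Lax–Milgram theorem gives $Z$. After a bi-Lipschitz flattening and a reflection, the De Giorgi–Nash estimate (Gilbarg and Trudinger, 2001, Theorem 8.24) and Caccioppoli's inequality give (C.1).

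For uniqueness, let $Y$ be the difference of two solutions. Test with $(1-\chi(\cdot/\varepsilon))^2(Y-\bar Y)$, where $\bar Y$ is the mean of $Y$ on the annulus $\varepsilon<|x|<2\varepsilon$. By Poincaré's inequality, the energy of $Y$ outside $B_{2\varepsilon}$ is at most a constant times its energy on that annulus. The total energy is therefore finite. The energy on the annulus then tends to $0$, so $Y$ is constant, hence zero. $\square$

**Lemma C.2.** *There is a smooth $\phi$, supported in the interior of $\mathcal C_+^*$, such that $b_+-b_-$ has a nonzero derivative at $s=0$ along $f_s=(1+s\phi)f$.*

Normalizing $f_s$ to a density multiplies $b_+$ and $b_-$ by the same factor, so this proves the last assertion of Theorem 3.3.

**Proof.** For small $s$, Assumption 1 is preserved, and $\mathcal C_\pm^*$ and $b_-$ do not change. On $\mathcal C_+^*$, let $H_s$ be the Neumann function of $f_s$ and let $Y=H_s-H$. Then $Y\to0$ in $W^{1,2}$ as $s\to0$, and
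$$\int f^2\,\nabla Y\cdot\nabla\psi=-\int(f_s^2-f^2)\,\nabla H_s\cdot\nabla\psi+\langle\psi\rangle_{f_s^2}-\langle\psi\rangle_{f^2}.$$

Let $H'$ solve (2.4) with $\langle\psi\rangle_f$ in place of $\langle\psi\rangle_{f^2}$; Lemma C.1 applies to it unchanged. By (C.1), $Y$ and $H'$ may be used as test functions in each other's equations, since a cutoff at radius $\varepsilon$ causes an error $O(\varepsilon^\eta\log(1/\varepsilon))$. Thus
$$Y(0)=\langle Y\rangle_f-\int f^2\,\nabla Y\cdot\nabla H',\qquad\langle Y\rangle_f=-s\langle\phi H_s\rangle_f.$$
It follows that
$$\frac{db_+}{ds}\Big|_{s=0}=2\int\phi f^2\,\nabla H\cdot\nabla H'+O\Big(\int|\phi|\,(1+|H|+|H'|)\Big).$$
Take $\phi=\phi_0(\cdot/\varepsilon)$, where $\phi_0\ge0$ is a nonzero bump supported in the interior of $\Gamma_+$. As $\varepsilon\to0$, the first term tends to $2(\alpha t_*)^{-2}\int\phi_0|x|^{-2}>0$, and the second tends to $0$. $\square$
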